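# Short Proofs of Validity and Facet Conditions for the $(\mathcal Q,S_{\mathcal Q})$ Inequalities of Stochastic Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the $(\mathcal Q,S_{\mathcal Q})$ inequalities of Guan, Ahmed and Nemhauser for uncapacitated lot-sizing on a scenario tree. We show that each coefficient is the length of an interval, and that every feasible solution selects pieces of these intervals that partition the right-hand side. Validity follows by adding lengths. For positive demands and trees with at least two nodes, the equality case of the same argument gives a short proof of necessary and sufficient facet conditions. The conditions in the 2004 manuscript of those authors are sufficient, but two of the four are not necessary as stated. We give counterexamples and prove the exact characterization.

**Key words.** Stochastic Lot-Sizing – Scenario Tree – Valid Inequalities – Facets

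## 1. Introduction

In uncapacitated lot-sizing, a producer meets a sequence of demands and pays a set-up cost in each period with production. Barany, Van Roy and Wolsey [2] described the convex hull of the deterministic problem by means of the $(\ell,S)$ inequalities. When the data are uncertain, the sequence of periods becomes a scenario tree, as in Ahmed, King and Parija [1].

For this model, Guan, Ahmed and Nemhauser [4] introduced the $(\mathcal Q,S_{\mathcal Q})$ inequalities, which combine several paths of the tree. Their main results are that these inequalities are valid [4, Theorem 2] and that four conditions characterize the facet-defining ones [4, Theorem 3]. Validity is proved by induction on the number of paths, using two lemmas that compare coefficients across subtrees. Necessity of the facet conditions rests on a further recursive analysis of tight solutions. A journal version appeared with Miller [7]. All our references to statements, including the corrections below, are to the manuscript [4].

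Later work gave other routes to validity. Di Summa and Wolsey [3] simplified and extended the inequalities using the mixing sets of Günlük and Pochet [8]. Guan, Ahmed and Nemhauser [5, 6] developed a pairing procedure that combines inequalities valid for individual scenarios. These approaches start from single-path inequalities and apply a general combination theorem, whose output must then be compared with the coefficients of [4]. We know of no shorter treatment of the facet theorem.

In this paper, we derive both results from one partition lemma. The validity proof needs no induction, no single-path inequalities and no combination theorem. It also describes the tight solutions, and this description replaces the recursive analysis in [4]. Under the positive-demand assumption of [4], and for trees with at least two nodes, we obtain the "if" part of its facet theorem exactly as stated. The "only if" part is false as stated: its first condition has one exceptional case, and its fourth must be weakened. We prove the corrected equivalence.

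Two ingredients come from earlier work. Assigning each unit of demand to the period that produces it is the idea behind the facility location formulation of Krarup and Bilde [9], used on scenario trees in [1]. The tight solutions in our sufficiency proof are adapted from those of [4]. The proofs below do not rely on any cited result.

## 2. The Stochastic Lot-Sizing Problem

Let $\mathcal V$ be the node set of a tree with root $0$ and leaf set $\mathcal L$, and let $N=|\mathcal V|$. Node $i$ has parent $a(i)$ and demand $d_i\ge0$. We write $\mathcal P(i)$ for the path from $0$ to $i$, and $\mathcal V(i)$ for the set consisting of $i$ and its descendants. For $j\in\mathcal V(i)$, let $d_{ij}$ be the total demand on the path from $i$ to $j$, both ends included. Put $M_i=\max_{j\in\mathcal V(i)}d_{ij}$.

For a production vector $x$, let $\sigma_i=\sum_{j\in\mathcal P(i)}x_j$. By convention, $\sigma_{a(0)}=d_{0a(0)}=0$. The feasible set $X_{\rm SLS}$ consists of the pairs $(x,y)$ with

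$$\sigma_i\ge d_{0i},\qquad 0\le x_i\le M_iy_i,\qquad y_i\in\{0,1\}\qquad(i\in\mathcal V).$$

We say that node $i$ is *served* if $\sigma_i\ge d_{0i}$. For $x\ge0$, the definition of $M_i$ gives:

$$\text{if }\sigma_{a(i)}\ge d_{0a(i)}\text{ and }x_i=M_i,\text{ then every node of }\mathcal V(i)\text{ is served.}\tag{1}$$

## 3. Valid Inequalities for the Stochastic Lot-Sizing Problem

We first recall the inequalities and express their coefficients as lengths. We then prove the partition lemma and deduce validity.

### 3.1. The $(\mathcal Q,S_{\mathcal Q})$ inequalities

Let $\mathcal Q=\{q_1,\dots,q_n\}\subseteq\mathcal V$ be nonempty, and put $b_k=d_{0q_k}$ and $b_0=0$. Define $\mathcal V_{\mathcal Q}=\bigcup_k\mathcal P(q_k)$ and, for $i\in\mathcal V_{\mathcal Q}$, the index set $\mathcal Q(i)=\{k: i\in\mathcal P(q_k)\}$. The assumptions of [4] are:

- (A1) $b_1<b_2<\dots<b_n$.
- (A2) No node of $\mathcal Q$ is a proper ancestor of another.
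- (A3) Each $\mathcal Q(i)$ is a set of consecutive integers $\{f(i),\dots,g(i)\}$.

Any two of the sets $\mathcal Q(i)$ are nested or disjoint, because two nodes on a common path are comparable. Under (A1)–(A3), the quantities defined in [4] are

$$\overline D_{\mathcal Q}(i)=b_{g(i)},\qquad \widetilde D_{\mathcal Q}(i)=b_{f(i)-1},\qquad M_{\mathcal Q}(i)=b_{g(i)}-d_{0a(i)},$$

$$\Delta_{\mathcal Q}(i)=\min\{\overline D_{\mathcal Q}(i)-\widetilde D_{\mathcal Q}(i),\ M_{\mathcal Q}(i)\}.$$

Given $S=S_{\mathcal Q}\subseteq\mathcal V_{\mathcal Q}$ and $\overline S=\mathcal V_{\mathcal Q}\setminus S$, the $(\mathcal Q,S_{\mathcal Q})$ inequality is

$$\sum_{i\in S}x_i+\sum_{i\in\overline S}\Delta_{\mathcal Q}(i)\,y_i\ \ge\ M_{\mathcal Q}(0)=b_n.\tag{2}$$

The case $n=1$ gives the $(\ell,S)$ inequalities.

### 3.2. Validity

Fix $(x,y)\in X_{\rm SLS}$. To each $i\in\mathcal V_{\mathcal Q}$ we attach two half-open real intervals, possibly empty:

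$$I_i=(L_i,U_i],\quad\text{where } L_i=\max\{b_{f(i)-1},\,d_{0a(i)}\},\quad U_i=b_{g(i)};$$

$$J_i=(\sigma_{a(i)},\sigma_i].$$

Their lengths are $|I_i|=\Delta_{\mathcal Q}(i)$ and $|J_i|=x_i$. If production along each path is numbered consecutively, then $J_i$ is the set of units made at node $i$.

**Lemma 1.** *Under (A1)–(A3), the intervals $I_i\cap J_i$, $i\in\mathcal V_{\mathcal Q}$, partition $(0,b_n]$.*

*Proof.* Every $I_i$ lies in $(0,b_n]$. Take $t\in(0,b_n]$ and choose $k$ with $b_{k-1}<t\le b_k$. If $t\in J_i$, then $t>\sigma_{a(i)}\ge d_{0a(i)}$, and therefore

$$t\in I_i\iff b_{f(i)-1}<t\le b_{g(i)}\iff i\in\mathcal P(q_k).$$

The intervals $J_i$ with $i\in\mathcal P(q_k)$ partition $(0,\sigma_{q_k}]$. Since $t\le b_k\le\sigma_{q_k}$, exactly one of them contains $t$. □

**Theorem 1.** *Under (A1)–(A3), inequality (2) is valid for $X_{\rm SLS}$ for every $S\subseteq\mathcal V_{\mathcal Q}$. A feasible solution is tight, that is, satisfies (2) at equality, if and only if*

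$$J_i\subseteq I_i\ \text{ for all } i\in S,\qquad I_i\subseteq J_i\ \text{ for all } i\in\overline S\text{ with }y_i=1.\tag{3}$$

*Proof.* We have $|I_i\cap J_i|\le x_i$. We also have $|I_i\cap J_i|\le\Delta_{\mathcal Q}(i)y_i$, because $J_i$ is empty when $y_i=0$. Add the first bound over $S$ and the second over $\overline S$. By Lemma 1 the left-hand sides sum to $b_n$, which proves (2). Equality holds exactly when it holds in every bound used, and this is (3). □

*Example.* Let the root $0$ have a single child $1$, whose children are the leaves $2$ and $3$. Take $(d_0,d_1,d_2,d_3)=(1,1,1,2)$, so that $(M_0,M_1,M_2,M_3)=(4,3,1,2)$. For $\mathcal Q=\{2,3\}$,

$$I_0=(0,4],\quad I_1=(1,4],\quad I_2=(2,3],\quad I_3=(3,4].$$

The choice $S=\{0,1\}$ gives $x_0+x_1+y_2+y_3\ge4$. The solution $x=(2,0,1,2)$, $y=(1,0,1,1)$ is tight, and it splits $(0,4]$ into $(0,2]$, $(2,3]$ and $(3,4]$.

## 4. Facets for the Stochastic Lot-Sizing Problem

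From now on we exclude the one-node tree, for which $X_{\rm SLS}$ is a single point, and we take demands to be positive as in [4]:

- (A4) $N\ge2$, and $d_i>0$ for all $i\in\mathcal V$.

Then $L_i<U_i$ for all $i\in\mathcal V_{\mathcal Q}$. Dimensions and facets refer to the convex hull of $X_{\rm SLS}$.

**Proposition 1** (cf. [4, Proposition 1]). *Under (A4), $\dim X_{\rm SLS}=2N-1$.*

*Proof.* Every feasible solution has $y_0=1$. When $x_0=M_0$, each other pair $(x_i,y_i)$ may independently be $(0,0)$, $(0,1)$ or $(M_i,1)$. These solutions span an affine space of dimension $2N-2$. One more dimension comes from the solution with $x_0=d_0<M_0$, $x_i=M_i$ for $i\ne0$, and all $y_i=1$. □

The facet conditions use the following sets from [4]. Let

$$\mathcal F=\{j\in\overline S:\ \widetilde D_{\mathcal Q}(j)>d_{0a(j)}\},\qquad \mathcal G=\overline S\setminus\mathcal F.$$

Thus $\Delta_{\mathcal Q}(j)<M_{\mathcal Q}(j)$ on $\mathcal F$, and $\Delta_{\mathcal Q}(j)=M_{\mathcal Q}(j)$ on $\mathcal G$.

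**Definition 1.** The *neighborhood* $\mathcal N$ is the set of nodes outside $\mathcal V_{\mathcal Q}$ whose proper ancestors all belong to $S$.

**Definition 2.** For $j\in\mathcal V_{\mathcal Q}$, let $\mathcal W(j)$ be the set of topmost nodes of $\{w\in\overline S: f(w)>g(j)\}$. Equivalently, $\mathcal W(j)$ collects, for each $k>g(j)$, the first node of this set on $\mathcal P(q_k)$, if there is one.

Consider these conditions:

- **(i)** $0\in S$.
- **(ii)** $d_{0j}\le M_{\mathcal Q}(0)$ for all $j\in\mathcal N$.
- **(iii)** For each $j\in\mathcal V_{\mathcal Q}$:
  - (a) $\mathcal W(j)\cap\mathcal P(q_k)\ne\emptyset$ for all $k>g(j)$;
  - (b) if $j\in\mathcal F$, then $\widetilde D_{\mathcal Q}(j)\ge d_{0a(w)}$ for all $w\in\mathcal W(j)$;
  - (c) if $j\in\mathcal G$, then $d_{0a(j)}\ge d_{0a(w)}$ for all $w\in\mathcal W(j)$;
  - (d) if $j\in S$, then $\overline D_{\mathcal Q}(j)>d_{0a(w)}$ for all $w\in\mathcal W(j)$.
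- **(iv)** $q_{g(j)}\notin\mathcal L$ for all $j\in\mathcal G$.
- **(iv′)** $M_{\mathcal Q}(j)<M_j$ for all $j\in\mathcal G$.

Theorem 3 of [4] asserts that (i)–(iv) characterize the facet-defining inequalities. The exact statement is as follows.

**Theorem 2.** *Assume (A1)–(A4).*

1. *If $0\in S$, then (2) is facet-defining if and only if (ii), (iii) and (iv′) hold.*
2. *If $0\notin S$, then (2) is facet-defining if and only if $\mathcal Q=S=\{q\}$ for a child $q$ of the root with $d_{0q}<M_0$. In that case, given $y_0=1$, inequality (2) is the bound $x_q\ge0$.*

The proof is in the Appendix.

**Corollary 1.** *Under (A1)–(A4), conditions (i)–(iv) imply that (2) is facet-defining.*

*Proof.* If $q_{g(j)}$ has a child, that child has positive demand, so $M_j>M_{\mathcal Q}(j)$. Hence (iv) implies (iv′). □

*Example (continued).* Neither (i) nor (iv) is necessary. For (i), take $\mathcal Q=S=\{1\}$. The inequality $x_1+2y_0\ge2$ is facet-defining by part 2 of Theorem 2, although $0\notin S$.

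For (iv), take $\mathcal Q=\{2\}$ and $S=\{0,2\}$, which gives

$$x_0+2y_1+x_2\ge3.$$

Here $\mathcal G=\{1\}$ and node $2$ is a leaf, so (iv) fails. Yet $\dim X_{\rm SLS}=7$, and the following seven solutions $(x_0,x_1,x_2,x_3;y_1,y_2,y_3)$, each with $y_0=1$, are feasible, tight and affinely independent:

$$\begin{gathered}(3,0,0,2;0,0,1),\quad(3,0,0,1;0,0,1),\quad(3,0,0,2;0,1,1),\quad(2,0,1,2;0,1,1),\\(1,3,0,2;1,0,1),\quad(1,2,0,2;1,0,1),\quad(1,3,0,0;1,0,0).\end{gathered}$$

The necessity argument for (iv) in [4] uses the identity $M_{\mathcal Q}(j)=M_j$. This identity fails when another leaf below $j$ has larger cumulative demand, as node $3$ does here.

## Appendix: Proof of Theorem 2

We begin by restating two conditions. For $j\in\mathcal V_{\mathcal Q}$, put $c_j=+\infty$ if (iii)(a) fails at $j$. Otherwise put $c_j=\max\{d_{0a(w)}:w\in\mathcal W(j)\}$, with $\max\emptyset=0$. Since $L_j=\widetilde D_{\mathcal Q}(j)$ on $\mathcal F$ and $L_j=d_{0a(j)}$ on $\mathcal G$, condition (iii) says

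$$c_j\le L_j\quad(j\in\overline S),\qquad c_j<U_j\quad(j\in S).\tag{4}$$

Since $\Delta_{\mathcal Q}(j)<M_{\mathcal Q}(j)\le M_j$ on $\mathcal F$, condition (iv′) says

$$\Delta_{\mathcal Q}(j)<M_j\quad(j\in\overline S).\tag{5}$$

### Proof of sufficiency in part 1

Assume $0\in S$, (ii), (4) and (5).

*Construction.* We define one solution $u^j$ for each $j\in\mathcal V_{\mathcal Q}$. In $u^0$, set $x_0=b_n$. For $j\neq0$, let $s_j=\max\{L_j,c_j\}$. By (4), $s_j<U_j$, and $s_j=L_j$ when $j\in\overline S$. In $u^j$, set

$$x_0=s_j,\qquad x_j=U_j-s_j,\qquad x_w=M_w\quad(w\in\mathcal W(j)).$$

In all these solutions, $x_i=M_i$ for $i\notin\mathcal V_{\mathcal Q}$, the remaining $x_i$ are zero, and $y_i=1$ exactly when $x_i>0$.

*Feasibility.* The upper bounds hold because $x_0\le b_n\le M_0$ and $U_j-s_j\le\Delta_{\mathcal Q}(j)\le M_j$. In $u^0$, the root serves all of $\mathcal V_{\mathcal Q}$. In $u^j$ with $j\ne0$, each path $\mathcal P(q_k)$ is served:

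- If $k<f(j)$, then $x_0\ge L_j\ge b_k$.
- If $k\in\mathcal Q(j)$, then $x_0\ge d_{0a(j)}$ and $x_0+x_j=U_j\ge b_k$.
- If $k>g(j)$, the path contains some $w\in\mathcal W(j)$. Then $x_0\ge c_j\ge d_{0a(w)}$, and (1) applies to $w$.

The nodes outside $\mathcal V_{\mathcal Q}$ are then served by (1).

*Tightness.* Clearly $u^0$ is tight. In $u^j$ with $j\ne0$, the nodes $0$ and $j$ together contribute $U_j=b_{g(j)}$ to the left-hand side of (2), whether $j\in S$ or $j\in\overline S$. Each $w\in\mathcal W(j)$ satisfies $d_{0a(w)}\le c_j<b_{g(j)}\le b_{f(w)-1}$, and so contributes $b_{g(w)}-b_{f(w)-1}$. By (iii)(a) and Definition 2, the sets $\mathcal Q(w)$, $w\in\mathcal W(j)$, partition $\{g(j)+1,\dots,n\}$. Their contributions therefore add up to $b_n-b_{g(j)}$.

*Dimension.* Let $H$ be the linear span of the differences of tight solutions. Apart from $y_0$, there are $2N-1-|\mathcal V_{\mathcal Q}|$ variables that do not occur in (2). The unit vector of each lies in $H$:

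- For $y_j$ with $j\in S\setminus\{0\}$, change $y_j$ from $0$ to $1$ in $u^0$.
- For $x_j$ with $j\in\overline S$, raise $x_j$ from $\Delta_{\mathcal Q}(j)$ to $M_j$ in $u^j$. By (5), this is a nonzero change.
- For $x_j$ and $y_j$ with $j\notin\mathcal V_{\mathcal Q}$, it suffices to find a tight solution in which $(x_j,y_j)=(M_j,1)$ can be replaced by $(0,1)$ and by $(0,0)$. If $j\in\mathcal N$, use $u^0$: the root serves $j$ by (ii), and (1) applies to the children of $j$. Otherwise $j$ has a proper ancestor $i\notin S$. Use $u^0$ if $i\notin\mathcal V_{\mathcal Q}$, and use $u^i$ with $x_i$ raised to $M_i$ if $i\in\overline S$. In both cases (1), applied to $i$, serves $\mathcal V(j)$ regardless of $x_j$.

Now restrict the vectors $u^j-u^0$, $j\in\mathcal V_{\mathcal Q}\setminus\{0\}$, to the variables of (2) other than $x_0$. There is one such variable for each node of $\mathcal V_{\mathcal Q}\setminus\{0\}$. The vector for $j$ is nonzero at node $j$, and its other nonzero entries are at nodes $w\in\mathcal W(j)$, where $g(w)>g(j)$. Ordering the nodes by $g$ gives a triangular matrix with nonzero diagonal. The unit vectors found above vanish in these coordinates, so

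$$\dim H\ge(2N-1-|\mathcal V_{\mathcal Q}|)+(|\mathcal V_{\mathcal Q}|-1)=2N-2.$$

Equality in (2) is independent of $y_0=1$, because it involves $x_0$. Hence $\dim H=2N-2$, and (2) defines a facet. □

### Proof of necessity in part 1

Suppose that $0\in S$ and that (2) defines a facet. For $j\ne0$, none of the equations

$$x_j=0,\qquad y_j=0,\qquad y_j=1,\qquad x_j=M_jy_j\tag{6}$$

can hold at all tight solutions. Together with $y_0=1$ and equality in (2), it would give three independent equations, and the face would have dimension at most $2N-3$.

*Condition (ii).* Let $j\in\mathcal N$. At a tight solution, $\sigma_{a(j)}\le\sum_{i\in S}x_i\le b_n$. If $d_{0j}>b_n$, this forces $y_j=1$, one of the equations (6).

*Condition (iii).* We claim that, at a tight solution,

$$c_j<t\qquad\text{for all }j\in\mathcal V_{\mathcal Q}\text{ and }t\in I_j\cap J_j.\tag{7}$$

If $g(j)=n$, then $c_j=0<t$. Otherwise take any $k>g(j)$. Since $t<b_k\le\sigma_{q_k}$, we have $t\in J_w$ for some $w\in\mathcal P(q_k)$. As $w\ne j$, Lemma 1 gives $t\notin I_w$, and then (3) gives $w\in\overline S$. Moreover,

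$$d_{0a(w)}\le\sigma_{a(w)}<t<b_k\le U_w,$$

so $t\notin I_w$ forces $t\le b_{f(w)-1}$. Since $t>b_{f(j)-1}$, we get $f(w)>f(j)$. Thus $\mathcal Q(w)$ omits $f(j)\in\mathcal Q(j)$ and contains $k\notin\mathcal Q(j)$. The two sets are not nested, so they are disjoint, and $f(w)>g(j)$. Consequently $\mathcal W(j)$ has a node $w'$ on $\mathcal P(q_k)$, at or above $w$, and $d_{0a(w')}\le d_{0a(w)}<t$. As $k>g(j)$ was arbitrary, (7) follows.

For $j\in S\setminus\{0\}$, some tight solution has $x_j>0$, since the equations (6) are excluded. By (3), $J_j$ is then a nonempty subset of $I_j$, and (7) gives $c_j<U_j$. For $j\in\overline S$, some tight solution has $y_j=1$. By (3), $I_j\cap J_j=(L_j,U_j]$, and (7) gives $c_j\le L_j$. Finally, $c_0=0<U_0$. This proves (4).

*Condition (iv′).* Let $j\in\overline S$. By (3), every tight solution satisfies $\Delta_{\mathcal Q}(j)y_j\le x_j\le M_jy_j$. If $\Delta_{\mathcal Q}(j)=M_j$, the last equation of (6) holds on the whole face. This proves (5). □

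### Proof of part 2

Let $0\in\overline S$. Since $\Delta_{\mathcal Q}(0)=b_n$ and $y_0=1$, a feasible solution is tight exactly when $x_i=0$ for $i\in S$ and $x_i=y_i=0$ for $i\in\overline S\setminus\{0\}$. If $\mathcal V_{\mathcal Q}=\{0\}$, every solution is tight and the face is not proper. Otherwise, a facet can satisfy only one of these independent equations. This requires $\mathcal V_{\mathcal Q}=\{0,q\}$ and $S=\{q\}$, and the face is then given by $x_q=0$.

If $d_{0q}=M_0$, then $x_q=0$ forces $x_0=M_0$, so the face is not a facet. Suppose $d_{0q}<M_0$. As in Proposition 1, the solutions with $x_0=M_0$ and $x_q=0$ span an affine space of dimension $2N-3$. The solution with $x_0=d_{0q}$, $x_q=0$, all other $x_i=M_i$ and all $y_i=1$ is feasible by (1), and it adds one dimension. The face is proper, so it is a facet. □
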